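\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{fact}[thm]{Fact}

\title{A Short Analysis of Largest-Ratio-First Scheduling\\ for Crowdsourcing Tasks in Mobile Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the offline assignment of tasks to identical crowd workers, each with a fixed contact time, so as to minimize the total weighted completion time. Chen (arXiv:2508.04159) obtained a randomized $(1.5+\epsilon)$-approximation and a deterministic $\max\{2.5,1+\epsilon\}$-approximation by rounding a linear program. We first derive both guarantees from one comparison of integrals and a summation by parts. The argument shows that the greedy Largest-Ratio-First algorithm is a $1.5$-approximation for arbitrary contact times, and it uses neither linear programming nor randomization. Next, a short refinement shows that the worst-case ratio of this algorithm, over all numbers of workers, is exactly $(3+\sqrt5)/4\approx1.309$. Finally, we recover the ratio $1.5+\epsilon$ with respect to Chen's linear program itself.

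\medskip\noindent
\textbf{Key words:} Mobile Crowdsourcing, List Scheduling, Weighted Completion Time, Approximation Ratio
\end{abstract}

\section{Introduction}

A mobile user with many sensing tasks can hand them to acquaintances in a mobile social network. This user, the requester, has to meet a crowd worker once to deliver a task and again to collect the result. Each worker therefore adds its own delay to the tasks it receives, and the requester must weigh this delay against the work already queued there.

The natural greedy rule, Largest-Ratio-First (LRF), sorts the tasks by weight per unit of service time and gives each to the worker that would finish it first. The previous general bounds for LRF in this model grow with the spread of the delays, and constant ratios were obtained through linear programming instead. We show that LRF itself has a constant ratio, for an elementary reason. Throughout, the problem is offline, meeting times are replaced by their expectations, and service times do not depend on the worker.

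\subsection{Related Work}

Zhang \textit{et al.}~\cite{Zhang} applied LRF to this model and claimed the ratio $1.5$. Chen~\cite{Chen25} refuted a lower bound used in their proof and gave the ratio $\max\{\frac32,\frac{w_{max}\lambda_{max}}{w_{min}\lambda_{min}}\}$, in terms of the extreme weights and meeting rates, as well as $2-\frac1m$ for $m$ workers under a condition on the service times. The main result of that paper is a randomized $(1.5+\epsilon)$-approximation~\cite[Theorem~4.1]{Chen25}, based on the rounding method of Schulz and Skutella~\cite{SS}. Its derandomization has ratio $\max\{2.5,1+\epsilon\}$, or $1.5+\epsilon$ when service or contact times are large.

A later paper of Chen~\cite{Chen26} improves the LRF bound to $\max\{\frac32,\frac{\lambda_{max}}{\lambda_{min}}\}$. It also treats the more general case of unrelated workers, for which it gives a randomized $1.45$-approximation and a deterministic $1.5$-approximation. Both round a time-indexed linear program, and both lose an arbitrarily small amount when made polynomial.

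In machine scheduling terms, a contact time is the time at which a machine becomes available. When all these times are zero, the bounds of Eastman \textit{et al.}~\cite{EEI} give LRF the ratio $\frac32-\frac1{2m}$, and Kawaguchi and Kyan~\cite{KK} found the exact value $(1+\sqrt2)/2$. Other proofs of that value appear in~\cite{Schw,AC,ASV}. Webster~\cite{Webster} gave lower bounds that extend the one in~\cite{EEI} to unequal available times. Von Aspern \textit{et al.}~\cite{ABP} showed that the Kawaguchi--Kyan bound survives for available times in $\{0,1\}$ and integral processing times, and that it fails in general.

Our proof builds on this classical line. Measuring a task by the midpoint of its processing interval goes back to~\cite{EEI}. The reduction to prefixes by summation by parts is standard; see~\cite{Schw} and~\cite[Lemma~1]{JS}. Our refinement is close in spirit to the proofs of von Aspern, Schulz and Vairo~\cite{ASV} and of Ayalon and Cohen~\cite{AC}, which reduce the case without delays to scalar inequalities. What we add is a direct comparison with the optimum over the period in which LRF leaves no available worker idle. The contact times cancel in this comparison.

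\subsection{Our Contributions}

\begin{itemize}
\item We prove in a few lines that LRF is a deterministic $1.5$-approximation for all contact times (Theorem~\ref{thm:main}). A single greedy algorithm thus attains every offline approximation ratio stated in~\cite{Chen25}, with no $\epsilon$ and no side condition.
\item We sharpen the ratio to $(3+\sqrt5)/4$, which is best possible for LRF when the number of workers is unrestricted (Theorem~\ref{thm:tight}). This answers the question about LRF that closes~\cite{Chen25}.
\item We show that LRF is within $1.5+\epsilon$ of the linear program of~\cite{Chen25} as well. We also include the task-by-task bound for Chen's randomized algorithm, by the known argument of~\cite{SS} (Theorem~\ref{thm:lp}).
\end{itemize}
The derandomized algorithm of~\cite{Chen25} is replaced rather than reanalyzed, and the online results of that paper are not treated here.

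\subsection{Organization}

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:lrf} contains the whole proof of the main result. Sections~\ref{sec:tight} and~\ref{sec:lp} give two independent extensions. Section~\ref{sec:end} compares the proof with the earlier ones.

\section{Notation and Preliminaries}\label{sec:prelim}

We use the model of~\cite{Zhang,Chen25}. There are indivisible tasks $s_1,\dots,s_n$ and crowd workers $u_1,\dots,u_m$. Task $s_i$ has service time $\tau_i>0$ and weight $w_i>0$. Worker $u_j$ meets the requester at rate $\lambda_j$, so its two expected meeting times add up to the \emph{total contact time} $e_j=2/\lambda_j$. Our upper bounds use only that $e_j\ge0$.

A schedule gives every task to one worker and orders the tasks of each worker. The completion time of a task $s_i$ on $u_j$ is the sum of $e_j$, $\tau_i$, and the service times of the tasks ahead of $s_i$ on $u_j$. The cost of the schedule is the weighted sum of its completion times. The \emph{expected workload} $EW_j$ is $e_j$ plus the service time given to $u_j$ so far.

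We picture $u_j$ as the half-line $[e_j,\infty)$, along which its tasks are laid end to end. A task $s_i$ with completion time $C$ then occupies the interval $[C-\tau_i,C)$, and intervals on the same worker are disjoint. Table~\ref{tab:not} lists the remaining symbols.

\begin{table}[!ht]
\caption{Notation}\label{tab:not}
\centering
\begin{tabular}{|c|l|}
\hline
$J_i=[B_i,C_i)$ & Interval of $s_i$ in the LRF schedule, so $C_i=B_i+\tau_i$.\\ \hline
$J_i^*=[C_i^*-\tau_i,C_i^*)$ & Interval of $s_i$ in a fixed optimal schedule.\\ \hline
$WCT_{LRF}$, $WCT_{OPT}$ & The costs $\sum_i w_iC_i$ and $\sum_i w_iC_i^*$.\\ \hline
$x^+$ & $\max\{x,0\}$.\\ \hline
\end{tabular}
\end{table}

\section{Largest-Ratio-First Scheduling}\label{sec:lrf}

Algorithm~\ref{alg:lrf} states the rule, with all ties broken arbitrarily. If the workloads are kept in a heap, it runs in time $O(m+n\log n+n\log m)$.

\begin{algorithm}[!ht]
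\caption{The LRF Algorithm~\cite{Zhang}}\label{alg:lrf}
\begin{algorithmic}[1]
\STATE Number the tasks so that $w_1/\tau_1\ge\dots\ge w_n/\tau_n$, and set $EW_j=e_j$ for all $j$.
\FOR{$i=1,\dots,n$}
\STATE Append $s_i$ to a worker $u_j$ with the least $EW_j$.
\STATE Set $B_i=EW_j$, and then increase $EW_j$ by $\tau_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Workloads never decrease, and $B_k$ is the least of them when $s_k$ is assigned. Hence, for every $k$,
\begin{equation}\label{eq:cover}
\text{$s_1,\dots,s_k$ all start by time $B_k$, and they cover $[e_j,B_k)$ on every worker $u_j$.}
\end{equation}
Here $[e_j,B_k)$ is empty if $e_j\ge B_k$. The order of the tasks enters only through the next fact.

\begin{fact}\label{fact:abel}
If real numbers $z_1,\dots,z_n$ satisfy $\sum_{i\le k}\tau_iz_i\le0$ for every $k$, then $\sum_iw_iz_i\le0$.
\end{fact}
\begin{proof}
Put $r_k=w_k/\tau_k$ and $r_{n+1}=0$. Then $\sum_iw_iz_i=\sum_{k=1}^n(r_k-r_{k+1})\sum_{i\le k}\tau_iz_i$, and $r_k\ge r_{k+1}$.
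\end{proof}

\begin{thm}\label{thm:main}
For all contact times $e_j\ge0$,
\[
WCT_{LRF}\le WCT_{OPT}+\frac12\sum_{i=1}^nw_i\tau_i\le\frac32\,WCT_{OPT}.
\]
\end{thm}
\begin{proof}
Fix $k$ and put $t=B_k$. Then
\begin{equation}\label{eq:key}
\sum_{i\le k}\tau_i(t-B_i)
\;\ge\;\sum_{j=1}^m\int_{e_j}^\infty(t-x)^+\,dx
\;\ge\;\sum_{i\le k}\int_{J_i^*}(t-x)\,dx
\;=\;\sum_{i\le k}\tau_i\Bigl(t-C_i^*+\frac{\tau_i}2\Bigr).
\end{equation}
The first inequality follows from~\eqref{eq:cover}: on each worker, the intervals $J_i$ with $i\le k$ cover all points where $(t-x)^+$ is positive, and $(t-x)^+\le t-B_i$ on $J_i$. The second holds because the optimal intervals on $u_j$ are disjoint subsets of $[e_j,\infty)$.

Cancelling $t$ in~\eqref{eq:key} and substituting $B_i=C_i-\tau_i$ gives $\sum_{i\le k}\tau_i(C_i-C_i^*-\tau_i/2)\le0$. Fact~\ref{fact:abel} now yields the first bound, and $\tau_i\le C_i^*$ yields the second.
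\end{proof}

The ratios in Theorems~3.3, 4.1, 5.2 and~5.3 of~\cite{Chen25} are all at least $\frac32$, so LRF attains each of them. The same is true of the ratio $2-\frac1m$ in Theorem~3.4 of~\cite{Chen25} when $m\ge2$. For $m=1$, the contact time adds the same amount to every cost, and that theorem is Smith's rule~\cite{Smith}: non-increasing order of $w_i/\tau_i$ is optimal on one machine.

\section{The Exact Ratio of Largest-Ratio-First Scheduling}\label{sec:tight}

Inequality~\eqref{eq:key} does not record how far each task extends beyond $t$. Keeping this information gives the exact constant.

\begin{thm}\label{thm:tight}
For all contact times $e_j\ge0$, we have $WCT_{LRF}\le\frac{3+\sqrt5}4\,WCT_{OPT}$. No smaller constant is valid for all $m$.
\end{thm}
\begin{proof}
Let $\delta=(\sqrt5-1)/4$, so that $\frac12+\delta=\frac1{4\delta}$. Fix $k$ and put $t=B_k$. For $i\le k$, let $a_i$ and $b_i$ be the lengths of $J_i\cap[t,\infty)$ and $J_i^*\cap[t,\infty)$.

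By~\eqref{eq:cover}, the first $k$ tasks of LRF fill all the available time before $t$. Therefore $\sum_{i\le k}\int_{J_i}f\ge\sum_{i\le k}\int_{J_i^*}f$ for every function $f\ge0$ that vanishes on $[t,\infty)$. Taking $f=1$ on $[0,t)$ gives
\begin{equation}\label{eq:mass}
\sum_{i\le k}(a_i-b_i)\le0.
\end{equation}
Next, note that $\tau_i(C_i-C_i^*)=\int_{J_i}(x-t)\,dx-\int_{J_i^*}(x-t)\,dx$ and $x-t=(x-t)^+-(t-x)^+$. Taking $f(x)=(t-x)^+$ thus gives
\begin{equation}\label{eq:square}
\sum_{i\le k}\tau_i(C_i-C_i^*)
\le\sum_{i\le k}\Bigl(\int_{J_i}(x-t)^+dx-\int_{J_i^*}(x-t)^+dx\Bigr)
\le\sum_{i\le k}\frac{a_i^2-b_i^2}2.
\end{equation}
In the last step, the first integral equals $a_i^2/2$ because $B_i\le t$, and the second is at least $b_i^2/2$.

We claim that every $i\le k$ satisfies
\begin{equation}\label{eq:one}
\frac{a_i^2-b_i^2}2-\delta t(a_i-b_i)\le\delta\tau_iC_i^*.
\end{equation}
Write $d=a_i-b_i$. If $d<0$, then $b_i>0$ and so $t<C_i^*$. The left side is then at most $\delta t|d|\le\delta\tau_iC_i^*$. If $d\ge0$, then $d\le\tau_i-b_i\le t$, since $\tau_i-b_i$ is the length of $J_i^*\cap[0,t)$. The left side is then
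\[
d\Bigl(a_i-\frac d2\Bigr)-\delta td
\le d\tau_i-\Bigl(\frac12+\delta\Bigr)d^2
=\delta\tau_i^2-\frac{(d-2\delta\tau_i)^2}{4\delta}
\le\delta\tau_iC_i^*.
\]
Summing~\eqref{eq:one} and using~\eqref{eq:mass} and~\eqref{eq:square}, we obtain $\sum_{i\le k}\tau_i\bigl(C_i-(1+\delta)C_i^*\bigr)\le0$. The upper bound follows from Fact~\ref{fact:abel}.

For the lower bound, let $\varphi=(1+\sqrt5)/2$ and $n=m$. Take $e_1=1/m$ and $e_2=\dots=e_m=1$. Take $\tau_1=\dots=\tau_{m-1}=1/m$, $\tau_m=\varphi$, and $w_i=\tau_i$ for all $i$. LRF may use the index order, and an arbitrarily small change of the weights forces it to. It then puts all short tasks on $u_1$ and starts $s_m$ at time $1$, so its cost tends to $\frac12+\varphi(1+\varphi)$ as $m\to\infty$. Giving $s_m$ to $u_1$ and one short task to each other worker has a cost that tends to $\varphi^2+1$. The quotient of these limits is $1+\frac{\varphi-1/2}{\varphi^2+1}=1+\frac1{2\varphi}=1+\delta$.
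\end{proof}

That the constant must exceed $(1+\sqrt2)/2$ is already known from~\cite{ABP}. We give the example to certify tightness and claim no priority for it.

\section{Comparison with the Interval-indexed Approach}\label{sec:lp}

Theorem~4.1 of~\cite{Chen25} is phrased in terms of a linear program, and we now recover that form too. Fix $\eta>0$ and a number $L$ of intervals. Let $I_0=[0,1]$ and $g_0=\frac12$. For $1\le\ell\le L$, let $g_\ell=(1+\eta)^{\ell-1}$ and $I_\ell=(g_\ell,(1+\eta)g_\ell]$. Writing $p_{ij\ell}$ for the quantity $y_{ij\ell}|I_\ell|/\tau_i$ of~\cite{Chen25}, the program minimizes $\sum_iw_i\bar C_i$ subject to
\begin{equation}\label{eq:lp}
p_{ij\ell}\ge0,\qquad
\sum_{j,\ell}p_{ij\ell}=1,\qquad
\sum_i\tau_ip_{ij\ell}\le|I_\ell|,\qquad
\bar C_i=\frac{\tau_i}2+\sum_{j,\ell}p_{ij\ell}(e_j+g_\ell)\ge\tau_i.
\end{equation}
In Chen's randomized algorithm, called RIS, each task $s_i$ independently draws a pair $(j,\ell)$ with probability $p_{ij\ell}$ and goes to $u_j$. Each worker orders its tasks by $\ell$, breaking ties uniformly at random.

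\begin{thm}\label{thm:lp}
Every feasible solution of~\eqref{eq:lp} satisfies
\begin{enumerate}
\item[(a)] $WCT_{LRF}\le(\frac32+\frac\eta2)\sum_iw_i\bar C_i$;
\item[(b)] $E[C_i^{RIS}]\le(\frac32+\frac\eta2)\bar C_i$ for every $i$, where $C_i^{RIS}$ is the completion time of $s_i$ under RIS.
\end{enumerate}
\end{thm}
\begin{proof}
Independently for each $i$, draw $(j,\ell)$ as above and then a uniform point $X_i$ of the translate $e_j+I_\ell$. On worker $u_j$, this point has density $f_{ij}(x)=p_{ij\ell}/|I_\ell|$ for $x\in e_j+I_\ell$, and density zero elsewhere. By~\eqref{eq:lp}, $\sum_i\tau_if_{ij}(x)\le1$. The midpoint of $I_\ell$ is at most $(1+\frac\eta2)g_\ell$ and $\tau_i\le\bar C_i$, so
\begin{equation}\label{eq:mid}
E[X_i]+\tau_i\le\Bigl(1+\frac\eta2\Bigr)\Bigl(\bar C_i-\frac{\tau_i}2\Bigr)+\tau_i\le\Bigl(\frac32+\frac\eta2\Bigr)\bar C_i.
\end{equation}

(a) For $t=B_k$, the first inequality of~\eqref{eq:key} and the bound on the densities give
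\[
\sum_{i\le k}\tau_i(t-B_i)\ge\sum_j\int_{e_j}^\infty(t-x)^+\sum_{i\le k}\tau_if_{ij}(x)\,dx\ge\sum_{i\le k}\tau_i\bigl(t-E[X_i]\bigr).
\]
By Fact~\ref{fact:abel}, $\sum_iw_iB_i\le\sum_iw_iE[X_i]$. Now add $\sum_iw_i\tau_i$ and apply~\eqref{eq:mid}.

(b) This is the argument of Schulz and Skutella~\cite{SS}; see also~\cite[Section~4]{Chen26}. Ordering the tasks of each worker by $X_i$ gives the same distribution as RIS. Given that $s_i$ goes to $u_j$ and $X_i=x$, the expected service time ahead of it is $\sum_{h\ne i}\tau_h\int_{e_j}^xf_{hj}\le x-e_j$. Hence $E[C_i^{RIS}]\le E[X_i]+\tau_i$, and~\eqref{eq:mid} applies.
\end{proof}

The choice $\eta=2\epsilon$ gives the factor $1.5+\epsilon$ in both parts.

\section{Concluding Remarks}\label{sec:end}

The earlier constant-factor proofs~\cite{Chen25,Chen26} formulate a relaxation, group time into intervals to keep it small, and analyze a random rounding. Their deterministic versions then add the method of conditional expectations. Theorem~\ref{thm:main} replaces all of these steps by inequality~\eqref{eq:key} and a summation by parts.

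The earlier general bounds for LRF estimate contact time and waiting time separately, which is where the factor $\lambda_{max}/\lambda_{min}$ arises. In~\eqref{eq:key}, the contact times occur explicitly only in the middle term, and that term is never evaluated. In particular, the ratio $1.5$ announced in~\cite{Zhang} is true, although its original proof was not valid.

Our argument needs each task to have the same length on every worker, so it does not cover the unrelated workers of~\cite{Chen26}. It also leaves undetermined the exact ratio of LRF for each fixed $m\ge2$.

\end{document}
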